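# Dynamic Consistent $k$-Median and $k$-Means Clustering with Optimal Recourse in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many centers must an algorithm replace after a point is inserted or deleted, if its clustering has to stay within a constant factor of the optimum? For $k$-center, Forster and Skarlatos [SODA '25] showed that one replacement is enough. For $k$-median and $k$-means, the best published worst-case bound that we know is $O((1+\log\Delta)^3)$, where $\Delta$ is the aspect ratio [Fan '26].

We prove that one replacement is also enough for $k$-median and $k$-means in metrics of bounded doubling dimension, which include Euclidean space of any fixed dimension. Our algorithm is deterministic and fully dynamic. For unweighted points in doubling dimension $d$ and any $z\ge1$, it maintains a $2^{O(d)}$-approximation to the $\ell_z$-norm of the connection distances with worst-case recourse $1$. This recourse is optimal, and the ratio is independent of $k$, $z$, the number of points and $\Delta$. The case of arbitrary metrics remains open.

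## 1 Introduction

In a $k$-clustering problem we are given a finite set $P$ in a metric space $(\mathcal X,\operatorname{dist})$, and we choose a set $S\subseteq P$ of at most $k$ *centers*. For $z\ge1$, the *$(k,z)$-clustering* objective is
$$\operatorname{cost}_z(S)=\Big(\sum_{p\in P}\operatorname{dist}(p,S)^z\Big)^{1/z}.$$
The case $z=1$ is $k$-median, the square of the case $z=2$ is $k$-means, and the limit $z\to\infty$ is $k$-center.

In the *fully dynamic* setting, an adversary inserts and deletes points one at a time. A *consistent* algorithm keeps the cost near the optimum while changing few centers. Its *recourse* in an update is the number of centers that it replaces.

### 1.1 Related Work

Lattanzi and Vassilvitskii [LV17] introduced consistent clustering for insertions only. In that setting, Fichtenberger, Lattanzi, Norouzi-Fard and Svensson [FLNS21] obtained nearly optimal total recourse for $k$-median. For fully dynamic $k$-center, Łącki, Haeupler, Grunau, Rozhoň and Jayaram [ŁHG+24] achieved worst-case recourse $2$, which was then improved to the optimal value.

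**Theorem 1.1 ([FS25]).** *In any metric space, a deterministic fully dynamic algorithm maintains a $50$-approximation for $k$-center with worst-case recourse $1$.*

Less is known for fully dynamic $k$-median. Following [BCG+24], Bhattacharya, Costa and Farokhnejad [BCF25] gave a constant-factor approximation with amortized recourse $O(\log^2\Delta)$. Fan [Fan26] obtained worst-case recourse $O((1+\log\Delta)^3)$ for $k$-median and $k$-means. These algorithms work in arbitrary metrics and have update time $\widetilde O(k)$.

**Motivation and Open Question.** Recourse $1$ differs in kind from every larger bound. By deleting an indispensable center, or by inserting a remote point, the adversary dictates how one swap is spent, and it can do so in every update. An algorithm with a second swap can still move gradually toward a recomputed solution. An algorithm with a single swap may never get that chance. Meanwhile, each deletion removes mass from a cluster, and for sum objectives this changes which clusters deserve a center.

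> *Can a constant-factor approximation for $k$-median and $k$-means be maintained with worst-case recourse $1$?*

### 1.2 Our Contributions

We show that the answer is yes when the doubling dimension is bounded.

**Theorem 1.2.** *Let $k\ge1$ be an integer, let $z\ge1$, and let $\mathcal X$ have doubling dimension at most a given $d\ge1$. There is a deterministic algorithm that, for a set $P\subseteq\mathcal X$ of unweighted points under insertions and deletions, maintains $S\subseteq P$ with $|S|=\min\{k,|P|\}$ such that:*

- *$\operatorname{cost}_z(S)\le 2^{O(d)}\operatorname{cost}_z(O)$ for every $O\subseteq\mathcal X$ with $1\le|O|\le k$. The constant in the exponent is absolute.*
- *In every update, at most one point enters $S$ and at most one point leaves $S$.*

The algorithm is deterministic, so the adversary may be adaptive. The set $O$ need not lie in $P$, so in $\mathbb R^d$ the guarantee holds against the optimal centroids of $k$-means.

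**Comparison with earlier work.** To our knowledge, recourse $1$ with a constant ratio was not known for $k$-median or $k$-means even in the plane. On the other hand, our theorem needs bounded dimension, which the results above do not. Our constants are large and we have not optimized them. The update time is polynomial in the number of updates so far and in $\log\Delta$, and so it does not compete with [BCF25, Fan26].

We build on several earlier ideas.

- The repair step in Section 4 adapts the search for an alternating sequence, followed by reassignment, from [FS25].
- Valuing a ball by its radius and mass, and descending to smaller balls, is due to Mettu and Plaxton [MP03].
- Our certificates play the role of the robust centers of [FLNS21].
- Moving a global threshold in geometric steps follows [CCFM97, FS25].

The new ingredients are the signals of Lemma 4.2 and the scheduling of insertions in Lemmas 5.5 and 5.6. Together they let all distance scales share a single swap.

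### 1.3 Structure of the Paper

Section 2 gives an overview and Section 3 fixes notation. Section 4 treats a single distance scale. Section 5 presents the algorithm and proves Theorem 1.2.

## 2 Technical Overview

### 2.1 Approximation Ratio

The *value* of a ball of radius $r$ is $r^z$ times the number of points in it. Roughly, it is what a solution pays for having no center near the ball. We keep two properties.

First, every ball whose value is well above a current threshold has a center nearby. Second, every center owns a nested sequence of balls, its *certificates*, whose values decrease geometrically from about the threshold to zero. Certificates of different centers are disjoint, and none of them has much more mass just outside it than its value requires.

If another solution stays away from one of our centers, it pays for that center's largest certificate. If it comes close, it pays for the largest certificate that it misses, and this covers our own error in placing the center.

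### 2.2 Point Deletions

At a single scale, the valuable balls form a $k$-center instance, and the method of [FS25] repairs a deletion with one new center. However, a center placed for a small ball also serves the larger balls around it. A long run of repairs can carry the small-scale centers far away. The large balls then need a center of their own, in an update whose swap may already be taken.

We modify the single-scale method so that its centers cannot leave a region unnoticed. Before they leave, some operation finishes without creating a center and emits a *signal* in that region. The signal passes the unused swap to the next larger scale.

### 2.3 Point Insertions

An insertion can make balls valuable at many scales and add mass next to many certificates. We attend only to the oldest of these tasks. By the doubling property, the number of older tasks that can delay a task is proportional to the mass that the task can tolerate.

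The small certificates of a center may tolerate only a few new points. We therefore close a center as soon as two points arrive very near to it. The first of the two insertions still serves the oldest task, so this rule delays the other tasks by only a constant factor.

## 3 Preliminaries

Let $B(x,r)$ be the closed ball of radius $r$ around $x$. For the current set $P$, define
$$n(x,r)=|P\cap B(x,r)|,\qquad \operatorname{val}(x,r)=r^z\,n(x,r).$$
To *open* or *close* a center means to add it to or remove it from $S$. The recourse of an update is the larger of the number of points that enter $S$ and the number that leave it. Logarithms have base $2$.

Doubling dimension at most $d$ means that every ball is covered by $2^d$ balls of half its radius. We use the parameters
$$D=2^{11d},\qquad E=D^{2z},\qquad H=E^8,\qquad \lambda_\ell=H^{2\ell}\quad(\ell\in\mathbb Z).$$

**Lemma 3.1.** *A subset of $B(x,r)$ with pairwise distances greater than $r/1000$ has at most $D$ points. Hence every subset of $B(x,r)$ is covered by $D$ balls of radius $r/1000$ centered in that subset. If $n(x,r)>0$, then some $y\in P\cap B(x,r)$ satisfies*
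$$n(y,r/1000)\ge n(x,r)/D,\qquad \operatorname{val}(y,r/1000)\ge\operatorname{val}(x,r)/E.$$

*Proof.* Halving eleven times covers $B(x,r)$ by $D$ sets of diameter at most $r/1024$. A maximal separated subset gives the covering. The last claim follows by averaging, since $1000^zD\le E$. ∎

**Lemma 3.2.** *Let $x\in P$ and $\operatorname{val}(x,r)\ge\lambda>0$. We can find $y\in P\cap B(x,200r)$ and $s\le\min\{r,\lambda^{1/z}\}$ with $\operatorname{val}(y,s)\ge\lambda$ and $\operatorname{val}(y,100s)<E\lambda$.*

*Proof.* Start with $y=x$ and $s=\min\{r,\lambda^{1/z}\}$. While $\operatorname{val}(y,100s)\ge E\lambda$, use Lemma 3.1 to pass to a ball of radius $s/10$ and value at least $\lambda$. This stops because $\operatorname{val}(y,s)\le|P|s^z$. In total, $y$ moves by at most $100r(1+\frac1{10}+\cdots)\le200r$. ∎

## 4 A Single Scale with Signals

This section holds in any metric. Distances are measured in a fixed *unit*, which we normalize to $1$.

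### 4.1 State and Operations

The structure stores a set of *sites* and a set of *leaders*. Leaders have pairwise distances greater than $1$. A leader is a site when it is appointed, but it may outlive that site.

The sites are partitioned into nonempty *groups*. Each group has a fixed *anchor*, a point within distance $6$ of all its members. Each group is matched to its own leader, within distance $12$ of the anchor. An unmatched leader is *free*.

To initialize, we take a maximal set of sites with pairwise distances greater than $1$ as leaders. Each of them is the anchor and leader of the group of sites nearest to it. There are three operations.

- **Expire($v$).** Remove the site $v$. If its group becomes empty, discard the group, so that its leader becomes free.
- **AddSite($v$).** If some anchor is within distance $6$ of $v$, add $v$ to that group and emit a *signal* at $v$. Otherwise create the group $\{v\}$ with anchor $v$ and repair it.
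- **Dismiss($w$).** Remove the leader $w$. If it was free, emit a signal at $w$. Otherwise repair its group.

**Repairing a group.** Let $G$ be the only unmatched group. Starting from $G$, a reached group reaches all leaders within distance $12$ of its anchor, and a reached matched leader reaches its group. Apply the first case that holds.

- **R1.** A free leader $f$ is reached. Shift the matching along an alternating path from $G$ to $f$, and emit a signal at $f$.
- **R2.** Some site $v$ is within distance $11$ of a reached anchor and at distance greater than $1$ from all leaders. Appoint $v$ as a leader, and shift the matching along an alternating path from $G$ to $v$.
- **R3.** Otherwise every member $m$ of a reached group has a reached leader $b(m)$ within distance $1$. Let $N$ be a maximal set of reached leaders with pairwise distances greater than $5$. Dissolve the reached groups and assign each member $m$ to a point of $N$ nearest to $b(m)$. Each $a\in N$ that receives members becomes the anchor and leader of their group. All other reached leaders become free.

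These operations preserve the stated conditions, so every site is within distance $18$ of a leader. Each AddSite or Dismiss appoints one leader, or emits one signal, or does neither. Expire does neither.

### 4.2 Analysis

**Lemma 4.2.** *Suppose that $v$ is a site at some moment between operations. From then on, as long as no signal is emitted in $B(v,30)$, there is a leader in $B(v,30)$ after every operation.*

*Proof.* Assume that no such signal is emitted. A free leader remains a free leader until a signal is emitted at its location. So we are done once a free leader appears in $B(v,30)$.

While the group $G$ of $v$ exists, its leader is in $B(v,18)$. If $G$ is discarded, that leader becomes free. Suppose instead that $G$ is dissolved in case R3. Pick a member $m$ of $G$ and let $a=b(m)$. Then $a$ is within distance $13$ of $v$ and within distance $7$ of the anchor of $G$. In particular, all leaders in $B(a,5)$ are reached.

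If $B(a,5)$ contains a second leader, one of the two is outside $N$ and becomes free. Otherwise $a\in N$, and its new group consists of the members $m'$ with $b(m')=a$. Moreover, every site in $B(a,4)$ is within distance $11$ of the anchor of $G$. Since R2 did not apply, such a site is within distance $1$ of a leader, which must be $a$. Thus:

$(\ast)$ *No site or leader lies in $B(a,4)\setminus B(a,1)$, and some group has its anchor and all its members in $B(a,1)$.*

The leader of this group is in $B(v,26)$. We show that $(\ast)$ persists until a free leader appears in $B(v,30)$.

A site added within distance $6$ of the group's anchor would cause a signal in $B(v,20)$. Hence the group gains no members, and $B(a,4)$ gains no sites. New leaders are sites, so the annulus stays empty. If the group is discarded, its leader becomes free.

If the group is dissolved, pick a member $m$ and let $a'=b(m)$. Then $a'\in B(a,2)$, and so $a'\in B(a,1)$. If another reached leader is within distance $5$ of $a'$, one of the two becomes free. Otherwise $a'$ anchors a new group whose members lie in $B(a',1)$, and hence in $B(a,1)$. So $(\ast)$ holds again. ∎

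## 5 Fully Dynamic Consistent $(k,z)$-Clustering

The algorithm keeps an integer *level* $j$, and we write $\Lambda=H\lambda_j$. Each center $c$ holds a radius $r_\ell(c)$, its *level-$\ell$ certificate*, for every $\ell\le j-1$ and possibly for $\ell=j$. A certificate never changes after it is issued. Closing a center destroys its certificates, and a reopened point counts as a new center.

We maintain three invariants.

**Invariant 1.** After each update, $S\subseteq P$ and $|S|=\min\{k,|P|\}$.

**Invariant 2.** Every certificate $r=r_\ell(c)$ satisfies:

- (a) $\operatorname{val}(c,r)\ge\lambda_\ell$, $\;r\le3\lambda_\ell^{1/z}$ and $r_{\ell-1}(c)\le r/100$;
- (b) $\operatorname{dist}(c,c')>2r+2r_\ell(c')$ for every other center $c'$ with a level-$\ell$ certificate;
- (c) $\operatorname{val}(c,10r)\le E^3\lambda_\ell$.

**Invariant 3.** If $x\in P$ and $\operatorname{val}(x,r)\ge E^2\Lambda$, then $B(x,4000r)$ contains a center with a level-$j$ certificate.

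### 5.1 Fully Dynamic Algorithm

#### 5.1.1 State and Basic Operations

**Securing Operation.** This is the only operation that opens centers or issues certificates. Given $\operatorname{val}(x,r)\ge H\lambda_\ell$, the call $\mathrm{Secure}(x,r,\ell)$ proceeds as follows.

1. Let $r'=r/10^9$. Apply Lemma 3.1 three times to the set $P\cap B(x,r)$ to find a point $x'$ in it with $\operatorname{val}(x',r')\ge\operatorname{val}(x,r)/E^3$.
2. If a center $c$ with a level-$\ell$ certificate has $\operatorname{dist}(c,x')\le4000r'+2r_\ell(c)$, return $c$.
3. Otherwise apply Lemma 3.2 to $(x',r',\lambda_\ell)$ to get $(y,s)$. Let $c=\mathrm{Secure}(y,s,\ell-1)$. Issue the certificate $r_\ell(c)=3s$ and return $c$.

If Step 2 never succeeds, the recursion becomes stationary. Once $10^4\lambda_\ell^{1/z}$ is below the minimum distance in $P$, the ball $B(y,s)$ contains a single point $f$ of $P$. All deeper calls then have $x'=y=f$ and $s=\lambda_\ell^{1/z}$ for their level $\ell$, and Step 2 can only find $f$. If $f$ is not a center, we open it, give it the certificate $3s$ at every level of the recursion, and return it. The stationary part is stored implicitly.

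**Sites and leaders.** For each *depth* $i\ge0$, let
$$\rho_i=\Lambda^{1/z}/200^i,\qquad \theta_i=200^{iz},\qquad\text{so that }\rho_i^z\theta_i=\Lambda.$$
Depth $i$ has its own copy of the structure of Section 4, with unit $200\rho_i$. A depth-$i$ site $y$ expires exactly when $n(y,5\rho_i)$ drops below $\theta_i$. It need not remain in $P$.

A newly appointed depth-$i$ leader $w$ is *classified* as follows. If $B(w,50\rho_i)$ contains a site of depth $i+1$, then $w$ is *sheltered*. Otherwise $w$ is *exposed*, and the center returned by $\mathrm{Secure}(w,5\rho_i,j)$ becomes its *guard*. Only exposed leaders have guards.

**Propagating Operation.** This follows every AddSite and Dismiss at a depth $i$. If a leader was appointed, classify it. If a signal was emitted at $x$, and $B(x,100\rho_{i-1})$ contains a sheltered leader of depth $i-1\ge0$, dismiss that leader and propagate again. There is at most one such leader, because leaders of depth $i-1$ are more than $200\rho_{i-1}$ apart. A propagation stops at its first appointment, so it opens at most one center.

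**Rebuilding Operation.** Discard all sites and leaders. At each depth $i$, make every $y\in P$ with $n(y,5\rho_i)\ge\theta_i$ a site, and initialize the structure. Then classify all leaders.

#### 5.1.2 Preprocessing Phase

We start with $P=S=\emptyset$ and $j=0$, and regard this state as the result of a rebuild. Any initial points are inserted one at a time.

#### 5.1.3 Point Updates

**Point deletion.** Remove $p$ from $P$ and do the following.

1. Close the center $c$ with $p\in B(c,r_{j-1}(c))$, if there is one. Revoke the level-$j$ certificate with $p\in B(c,r_j(c))$, if there is one. Each is unique by Invariant 2(b).
2. Expire all sites that have fallen below their threshold.
3. If the site of an exposed leader expired, or its guard was closed or lost its level-$j$ certificate, dismiss that leader and propagate. By Lemma 5.3 there is at most one such leader.

**Point insertion.** The *core* of a center $c$ is $B(c,r_{j-1}(c)/5)$. Cores are pairwise disjoint. Each center may store one location, its *mark*, and a new center has none.

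Add $p$ to $P$. If $p$ and the mark of a center $c$ both lie in the core of $c$, the insertion is *blocked*, and we close $c$. Otherwise it is *unblocked*. In that case $p$ becomes the mark of the center whose core contains it, if any, and $p$ *serves* its task with the earliest date, if it has a task. There are two kinds of tasks.

- **Certificate tasks.** There is one for each certificate with $p\in B(c,20r_\ell(c))$. Its date is the moment at which the certificate was issued. Serving it closes $c$.
- **Site tasks.** There is one for each depth $i$ such that $n(p,2\rho_i)\ge\theta_i$ and $B(p,3\rho_i)$ contains no depth-$i$ site. Its date is the earliest moment, not before the last rebuild, since which $n(p,2\rho_i)\ge\theta_i$ has held without interruption. To serve it, we make any exposed leader of depth $i-1$ in $B(p,50\rho_{i-1})$ sheltered, call AddSite($p$) at depth $i$, and propagate.

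Ties between site tasks go to the smaller depth. In both the blocked and the unblocked case, if the closed center was a guard, we dismiss its leader and propagate.

**Balancing Operation.** At the end of every update, we repeat the following until $|S|=\min\{k,|P|\}$.

- **Too many centers.** If some center is not a guard, close it. Otherwise increase $j$ by one and rebuild.
- **Too few centers.** Tentatively revoke all level-$j$ certificates, decrease $j$ by one and rebuild. If no center is opened, keep the result. Otherwise undo everything, and execute only the first Secure call that would have opened a center, with the same arguments. An undone rebuild does not count as a rebuild.

### 5.2 Analysis of the Fully Dynamic Algorithm

The lemmas below are proved together by induction over the execution. For Invariant 2, adding or removing a point forms a single step together with the closing or revocation that it triggers. Invariant 3 is claimed before and after each step of the Balancing Operation.

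#### 5.2.1 Auxiliary Results

**Lemma 5.1.** *The call $\mathrm{Secure}(x,r,\ell)$ opens at most one center. It returns a center $c\in B(x,2r)$ with $r_\ell(c)\le r/100$. If its own Step 2 fails, then $c$ had no level-$\ell$ certificate before. Every certificate $r_{\ell'}(c)$ that it issues satisfies Invariants 2(a) and 2(b), and at that moment*
$$\operatorname{val}(c,30r_{\ell'}(c))\le E\lambda_{\ell'}.\tag{1}$$

*Proof.* Suppose that Step 2 succeeds. If $r_\ell(c)\ge1000r'$, then $B(c,10r_\ell(c))$ contains $B(x',r')$, whose value is at least $E^5\lambda_\ell$. This contradicts Invariant 2(c). Hence $r_\ell(c)<1000r'$ and $\operatorname{dist}(c,x)\le r+6000r'\le2r$.

Suppose that Step 3 is reached. Then $\operatorname{dist}(c,y)\le2s$ and $r_{\ell-1}(c)\le s/100$. This is immediate in the stationary part, and above it follows by induction on the level. So $\operatorname{dist}(c,x')\le202r'$ and $r_\ell(c)=3s\le3r'$, which gives the two bounds in the statement.

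Since Step 2 failed, $c$ had no level-$\ell$ certificate, and every center $c'$ that has one satisfies
$$\operatorname{dist}(c,c')>3798r'+2r_\ell(c')\ge2r_\ell(c)+2r_\ell(c').$$
Finally, $B(y,s)\subseteq B(c,3s)$ and $B(c,90s)\subseteq B(y,100s)$. With Lemma 3.2, these give Invariant 2(a) and (1). ∎

**Observation 5.2.** *Suppose that $p$ has a site task of depth $i$.*

1. *Its date is an insertion after the last rebuild, at which moment $n(p,2\rho_i)=\lceil\theta_i\rceil$.*
2. *The point $p$ does not serve a site task of depth greater than $i$.*

*Proof.* If $n(p,2\rho_i)\ge\theta_i$ had held since the rebuild, a point of $B(p,2\rho_i)$ would have become a site then and would not have expired. This proves the first claim. For the second, a deeper task concerns a smaller ball and a larger threshold, so its date is no earlier, and it loses ties. ∎

**Lemma 5.3.** *The balls $B(w,20\rho_i)$, over all depths $i$ and all exposed leaders $w$ of depth $i$, are pairwise disjoint. Consequently, distinct leaders have distinct guards, and Step 3 of a deletion concerns at most one leader.*

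*Proof.* Every site $y$ of depth $i\ge1$ has a site of depth $i-1$ within distance $3\rho_{i-1}$. After a rebuild we can take $y$ itself. When $y$ is added later, such a site $y'$ exists by Observation 5.2. It cannot expire before $y$, because $B(y,5\rho_i)\subseteq B(y',5\rho_{i-1})$.

Leaders of the same depth $i$ are more than $200\rho_i$ apart. Now let $w$ and $w'$ be exposed, with depths $i<i'$. Since $w'$ is a site, there is a site of depth $i+1$ within distance $4\rho_{i+1}$ of it. That site is outside $B(w,50\rho_i)$. Hence $\operatorname{dist}(w,w')>49\rho_i$, which proves disjointness.

By Lemma 5.1, the guard $c$ of $w$ satisfies $B(c,r_j(c))\subseteq B(w,20\rho_i)$. So the guards are distinct, and a deletion affects $w$ only if the deleted point lies in $B(w,20\rho_i)$. ∎

**Lemma 5.4.** *Fix a level $\ell$ and a ball of radius $40s$. At any moment, the number of centers $c$ with $r_\ell(c)\ge s$ for which $B(c,20r_\ell(c))$ meets this ball is at most*
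$$D\big(1+\max\{0,\log(3\lambda_\ell^{1/z}/s)\}\big).$$

*Proof.* Split the radii into ranges $[s',2s')$ with $s'=s,2s,4s,\dots$. The centers in one range lie in a ball of radius $80s'$ and are more than $4s'$ apart. By Lemma 3.1 there are at most $D$ of them. Invariant 2(a) bounds the number of ranges. ∎

#### 5.2.2 Proof of Invariant 2

Invariants 2(a) and 2(b) hold when a certificate is issued. They persist, because a deletion in $B(c,r_\ell(c))$ destroys that certificate. It remains to control insertions.

**Lemma 5.5.** *Every certificate satisfies Invariant 2(c) for as long as it exists.*

*Proof.* Let $r=r_\ell(c)$ be issued at time $t_0$, and put $m=3^z\lambda_\ell/r^z\ge1$. By (1), the ball $B(c,30r)$ has at most $Em$ points at time $t_0$. Let $U$ be the number of unblocked insertions into $B(c,20r)$ that the certificate survives. We first bound $U$.

Let $t_1\ge t_0$ be the first time at which $j\le\ell+1$, if there is one. Before $t_1$, the ball $B(c,20r)$ lies in the core of $c$. If $c$ survives an insertion into this ball, the new point becomes its mark, and the next insertion into the core closes $c$. So at most one of the $U$ insertions precedes $t_1$.

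Each of the others has a task for our certificate, and therefore serves a task with date at most $t_0$.

*Certificate tasks.* Each such task closes a different center $c'$ that existed at time $t_0$. Let $r'$ be the largest certificate of $c'$ at time $t_1$. Then $B(c',20r')$ meets $B(c,20r)$. If $r'\le r/2$, then $c'\in B(c,30r)$, and there are at most $Em$ such centers. The remaining certificates $r'$ belong to two levels, both at most $\ell+1$. By Lemma 5.4 with $s=r/2$, there are at most $2D(2+\log(H^2m))$ of them.

*Site tasks.* Suppose that $q$ serves a site task of depth $i$. By Observation 5.2, there has been no rebuild since $t_0$. Hence $j\in\{\ell,\ell+1\}$ throughout, and $H\lambda_\ell\le\Lambda\le H^3\lambda_\ell$. Also, $n(q,2\rho_i)\ge\theta_i$ has held since $t_0$.

If $\rho_i<r$, this would give $\operatorname{val}(c,30r)\ge\Lambda$ at time $t_0$, contrary to (1). So $\rho_i\ge r$ and $\theta_i\le H^3m$, which leaves at most $1+\log(H^3m)$ possible depths.

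Two such points $q,q'$ of the same depth, with $q$ inserted first, are more than $3\rho_i$ apart. Otherwise $B(q',2\rho_i)\subseteq B(q,5\rho_i)$, so the site $q$ would still exist and $q'$ would have no task at this depth. By Lemma 3.1, each depth contributes at most $D$ points.

Altogether,
$$U\le1+Em+2D\big(2+\log(H^2m)\big)+D\big(1+\log(H^3m)\big)\le17Em\log H.$$

Next consider a blocked insertion into $B(c,10r)$ that closes a center $c'\ne c$. Let $r'=r_{j-1}(c')$. Invariant 2(b) gives $2r'<\operatorname{dist}(c,c')\le10r+r'/5$, so $r'<6r$. Thus $c'$ and its mark lie in $B(c,20r)$. Either the mark is one of the $U$ insertions, or $c'$ existed at time $t_0$. An insertion marks at most one center, so there are at most $U+Em$ such blocked insertions.

We conclude that $n(c,10r)\le2Em+2U\le36Em\log H$. Therefore
$$\operatorname{val}(c,10r)\le36\cdot30^z\,E\log H\cdot\lambda_\ell\le E^3\lambda_\ell.\qquad∎$$

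#### 5.2.3 Proof of Invariant 3

We first show that site tasks are not postponed for too long.

**Lemma 5.6.** *Let $x\in P$. If $i=0$, or if $n(x,\rho_i/2)\ge D^2\theta_i$, then $B(x,4\rho_i)$ contains a site of depth $i$.*

*Proof.* Write $\rho=\rho_i$ and $\theta=\theta_i$, and suppose that there is no such site. In both cases $n(x,\rho)\ge\theta$. Let $t_0$ be the earliest moment, not before the last rebuild, since which this has held without interruption.

A depth-$i$ site in $B(x,4\rho)$ cannot expire during this period, so there has been none since $t_0$. In particular, $t_0$ is not the rebuild. It is an insertion, and $n(x,\rho)=\lceil\theta\rceil\le2\theta$ at that moment.

Let $U$ be the number of unblocked insertions into $B(x,\rho)$ from $t_0$ on. Each such point $q$ has a site task of depth $i$ with a date $t_q\le t_0$, and it does not serve that task. By Observation 5.2, it serves a site task of smaller depth, or a certificate issued before $t_q$.

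Each smaller depth $i'$ is served at most once. Indeed, the resulting site does not expire during the period, and it is within distance $3\rho_{i'}$ of all later points $q$. This accounts for at most $i\le\theta$ insertions.

Every other $q$ closes a center $c_q$. Let $r_q$ be the largest certificate of $c_q$ at time $t_0$. By Lemma 5.4 for the levels $j-1$ and $j$, at most $2D(8+\log\theta)\le18D\theta$ of these centers have $r_q\ge\rho/40$.

For the rest, $\operatorname{dist}(q,c_q)\le\rho/2$. Cover these points $q$ by $D$ balls of radius $\rho/1000$. In one such ball, let $q^*$ have the latest date $t_{q^*}$. For each $q$ in the ball, $c_q$ was opened before $t_q\le t_{q^*}$ and closed after $t_0\ge t_{q^*}$. So all these centers were points of $B(q^*,2\rho)$ at time $t_{q^*}$. By Observation 5.2 there are at most $2\theta$ of them. Hence
$$U\le\theta+18D\theta+2D\theta\le21D\theta.$$

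Now consider a blocked insertion into $B(x,\rho/2)$ after $t_0$, and let $c'$ be the center that it closes. If $r_{j-1}(c')\ge\rho$, then $B(c',10r_{j-1}(c'))$ contains $B(x,\rho)$. Its value just before the insertion would be at least $\Lambda$, contrary to Invariant 2(c). So the core of $c'$ has radius less than $\rho/5$, and both $c'$ and its mark lie in $B(x,\rho)$. Either the mark is one of the $U$ insertions, or $c'$ existed at time $t_0$. Thus there are at most $U+2\theta$ such blocked insertions.

It follows that the number of points that were in $B(x,\rho/2)$ at time $t_0$ or were inserted into it later is at most
$$4\theta+2U\le46D\theta<D^2\theta.\tag{2}$$
This is a contradiction if $n(x,\rho/2)\ge D^2\theta$.

It remains to treat $i=0$. Here $\theta=1$, so $B(x,\rho)$ was empty just before $t_0$. There is no smaller depth, so every insertion into $B(x,\rho)$ from $t_0$ on closes a center. That center was inserted earlier, and its distance from the new point is at most $60\lambda_j^{1/z}=60\rho/D^{16}$.

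Start at $x$, and repeatedly pass from a point to the center that its insertion closed. For $D^2$ steps we remain in $B(x,\rho/2)$. All visited points were therefore inserted from $t_0$ on, at different times. This contradicts (2). ∎

**Lemma 5.7.** *If $x\in P$ and $\operatorname{val}(x,r)\ge E^2\Lambda$, then $B(x,4000r)$ contains a guard. In particular, Invariant 3 holds.*

*Proof.* Let $w$ be a sheltered leader of depth $i$. It became sheltered because of a site $v$ of depth $i+1$ in $B(w,50\rho_i)$. The unit at depth $i+1$ is $\rho_i$. Since then, no signal of that depth has been emitted in $B(v,30\rho_i)$, as it would have dismissed $w$. By Lemma 4.2, there is a leader of depth $i+1$ in $B(w,80\rho_i)$.

There are finitely many leaders. Repeating this step therefore leads from any depth-$i$ leader to an exposed leader within distance $81\rho_i$, whose guard is at most $10\rho_i$ further away. A depth-$i$ site is within distance $18\cdot200\rho_i$ of a leader, and hence within distance $3700\rho_i$ of a guard.

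If $r\ge\rho_0$, apply Lemma 5.6 to $x$ with $i=0$. Otherwise choose $i$ with $\rho_i\le r<200\rho_i$. By Lemma 3.1, some $y\in P\cap B(x,r)$ has
$$n(y,\rho_i/2)\ge\frac{n(x,r)}{D}\ge\frac{E^2\theta_i}{200^zD}\ge D^2\theta_i,$$
and we apply Lemma 5.6 to $y$. In both cases there is a guard within distance $r+3704\rho_i\le4000r$ of $x$. ∎

#### 5.2.4 Proof of Invariant 1 and the Recourse Bound

**Lemma 5.8.** *The Balancing Operation terminates, and every center keeps its certificates at all levels up to $j-1$. If there are too many centers it opens none, and if there are too few it closes none.*

*Proof.* Suppose that the level rises from $j$ to $j+1$. Then all centers are guards, so they all have level-$j$ certificates. Consider a Secure call of the rebuild that recurses to level $j$. Its ball at that level has value at least $\lambda_{j+1}=H\Lambda$, where $\Lambda$ is the old threshold. Hence $\operatorname{val}(x',r')\ge E^5\Lambda$. By Invariant 3 before the rise, Step 2 succeeds, and no center is opened.

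The level cannot rise forever. Once $\Lambda\ge|P|\operatorname{diam}(P)^z$, every depth that has a site satisfies $\rho_i\ge\operatorname{diam}(P)$. By Lemma 5.3 there is then at most one guard, while $|S|\ge2$.

Suppose that the level tentatively falls from $j$ to $j-1$. All centers have level-$(j-1)$ certificates. By Lemma 5.1, each Secure call of the rebuild either changes nothing or opens a center. So the first call that opens a center can be executed on its own, and it gives that center certificates at all levels up to $j-1$.

The level cannot fall forever. Once $200\rho_0$ is below the minimum distance in $P$, every point is an exposed leader and needs its own guard, while $|S|<|P|$. ∎

**Lemma 5.9.** *Invariant 1 holds, and the worst-case recourse is $1$.*

*Proof.* Only points of $P$ are opened, and a deleted center is closed. With Lemma 5.8, this gives Invariant 1.

If $|P|\le k$ after the update, then $S=P$, and the bound follows from Invariant 1 before the update. Otherwise $|S|=k$ both before and after the update. Before balancing, the algorithm closes at most one center. It also runs at most one propagation, which opens at most one center. If it did both or neither, balancing does nothing. If it only opened a center, balancing closes one. If it only closed a center, balancing opens one. ∎

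#### 5.2.5 Approximation Ratio and Finishing the Proof of Theorem 1.2

**Lemma 5.10.** *After every update, $\operatorname{cost}_z(S)\le D^{64}\operatorname{cost}_z(O)$ for every $O\subseteq\mathcal X$ with $1\le|O|\le k$.*

*Proof.* We may assume that $|S|=k$, since otherwise $S=P$. For $Q\subseteq P$, let $F(Q)=\sum_{p\in Q}\operatorname{dist}(p,O)^z$. By Invariant 2(a),
$$\operatorname{dist}(c,O)>2r_\ell(c)\quad\Longrightarrow\quad F\big(P\cap B(c,r_\ell(c))\big)\ge\lambda_\ell.\tag{3}$$

The sets $P_c=P\cap B(c,r_{j-1}(c))$ are pairwise disjoint. Call $c$ *missed* if $\operatorname{dist}(c,O)>2r_{j-1}(c)$. By (3), at most $F(P)/\lambda_{j-1}$ centers are missed. Pair every other center with a nearest point of $O$. These points are distinct by Invariant 2(b). So at most $F(P)/\lambda_{j-1}$ points of $O$ are unpaired.

Partition $P$ into clusters according to the nearest point of $O$. Let $Q$ be a nonempty cluster with center $o$, and let $a=(F(Q)/|Q|)^{1/z}$. At least half of $Q$ lies in $B(o,2a)$. We bound $|Q|\operatorname{dist}(o,S)^z$.

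*The point $o$ is unpaired.* Take $x\in Q\cap B(o,2a)$ and $r=\max\{4a,(2E^2\Lambda/|Q|)^{1/z}\}$. Then $\operatorname{val}(x,r)\ge E^2\Lambda$. By Invariant 3, $\operatorname{dist}(o,S)\le4001r$, and so
$$|Q|\operatorname{dist}(o,S)^z\le4001^z\big(4^zF(Q)+2E^2\Lambda\big).$$

*The point $o$ is paired with $c$.* Let $\delta=\operatorname{dist}(c,o)=\operatorname{dist}(c,O)$. If $\delta\le2a$, then $|Q|\delta^z\le2^zF(Q)$. Otherwise half of $Q$ lies in $B(c,2\delta)$. Let $\ell\le j-1$ be the smallest level with $\delta\le2r_\ell(c)$. By Invariant 2(c) at level $\ell$ and (3) at level $\ell-1$,
$$|Q|\delta^z\le2\operatorname{val}(c,10r_\ell(c))\le2E^3H^2\lambda_{\ell-1}\le2E^3H^2F(P_c).$$

For $p\in Q$ we have $\operatorname{dist}(p,S)^z\le2^z(\operatorname{dist}(p,o)^z+\operatorname{dist}(o,S)^z)$. Summing over all clusters and using $\Lambda=H^3\lambda_{j-1}$ gives
$$\operatorname{cost}_z(S)^z\le2^z\big(1+16004^z+2\cdot4001^zE^2H^3+2E^3H^2\big)F(P)\le H^4F(P).$$
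The claim follows because $H^{4/z}=D^{64}$. ∎

*Proof of Theorem 1.2.* The algorithm is deterministic. Lemma 5.9 gives the size of $S$ and the recourse. Lemma 5.10 gives the ratio $D^{64}=2^{O(d)}$. ∎

**Update time.** Suppose that $T$ updates have occurred, including the initial insertions, and that all nonzero distances lie in $[1,\Delta]$. The proof of Lemma 5.8 confines $j$ to a range of $O(1+\log(T\Delta))$ levels. A Secure call becomes stationary within the same number of levels, and only $O(1+\log T)$ depths are in use. Every step is a search over stored points or an alternating-path search, and the dates of site tasks can be computed from the update history. Each update therefore takes a number of distance queries and arithmetic operations polynomial in $T$ and $\log\Delta$.
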